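\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Muon}{\textsc{Muon}}
\newcommand{\frob}[1]{\lVert #1\rVert_{\mathrm F}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Noise in Muon from Deterministic Newton--Schulz Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Muon{} approximates polar factors by composing a few odd polynomials. Gonon, Mu\c{s}at and Boumal suggested that the resulting error can help optimization, using a toy model that replaces it by independent noise. The real error is deterministic and is coupled across iterations and singular values. We prove that it nevertheless becomes independent noise. For the minimax quintics of the Polar Express, at fixed accuracy and growing depth, \Muon{} converges in law to a method whose update has i.i.d.\ singular values with a universal distribution. This holds with Nesterov momentum and Frobenius normalization, on every real-analytic loss that is nondegenerate at one point. Two consequences follow for the deterministic method with a constant step size and no momentum.
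(i) On every square or wide strongly convex least-squares problem, it reaches any given loss level with probability tending to one, whereas exact projection almost surely stays away from the minimizer.
(ii) On $\frac12\frob{W}^2$, its averaged iterate has relative loss $\widetilde O(T^{-3})$ after $T$ steps, uniformly in the dimension. Exact projection cannot go below $1/(12T^2)$ with any constant step size and any averaging weights.
\end{abstract}

\section{Introduction}

\Muon{} \cite{jordan} normalizes its momentum matrix, passes it through several odd quintic polynomials, and steps along the result. The polynomials preserve singular vectors and send all but the smallest singular values into an interval $[1-\delta,1+\delta]$. Implementations leave $\delta$ fairly large, because a loose tolerance lets the same number of polynomials cover a wider range of singular values.

Gonon, Mu\c{s}at and Boumal \cite{gonon} argued that this error has an algorithmic role. On $\frac12\frob{W}^2$, exact polar steps of constant size keep the singular values on a grid that misses the minimizer. They proved that independent Gaussian perturbations remove this obstruction in one dimension. They also pointed out the gap between that model and the algorithm: the actual errors are functions of the iterate, and the normalization ties them all together. Their evidence about the actual polynomials is numerical. This leaves three questions.

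\begin{enumerate}[label=\textbf{Q\arabic*:},leftmargin=*]
\item \textbf{Is there a regime in which the true Newton--Schulz error is independent noise?} A run has many steps and only one random input, its initialization.
\item \textbf{Can the polynomial alone break grid confinement?} A deterministic error might simply replace one family of cycles by another.
\item \textbf{Can the error improve a convergence rate in high dimension?} Waiting for all singular values to be small at once is much harder than waiting for one.
\end{enumerate}

\textbf{Contributions.} We study the minimax quintics of \cite{amsel}, on which the implementation examined in \cite{gonon} is based. We fix the accuracy $\delta$, which may be arbitrarily small, and let the number $q$ of quintics grow.

\begin{enumerate}[label=\textbf{A\arabic*:},leftmargin=*]
\item \textbf{The errors become i.i.d.\ (Section~\ref{sec:limit}).} In the limit they are independent across time, across singular values, and of the initialization. Their law depends only on $\delta$. No convexity or alignment of singular vectors is needed. On the isotropic quadratic, with the usual offset in the normalization, the approximation lasts for exponentially many steps in $q$.
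\item \textbf{Reachability is restored on least squares (Section~\ref{sec:reach}).} For square or wide weights and any positive definite data covariance, exact \Muon{} almost surely has a positive loss floor. The polynomial method goes below every given level with probability tending to one.
\item \textbf{After averaging, the error gains a power of $T$ (Section~\ref{sec:speed}).} On the isotropic quadratic, the number of constant-size steps needed for relative loss $\eps$ drops from $\Omega(\eps^{-1/2})$ to $\widetilde O(\eps^{-1/3})$. Both bounds are uniform in the dimension.
\end{enumerate}

\textbf{Take-home message.} A minimax Newton--Schulz step folds an interval three times onto the next interval. In angular coordinates this fold is uniformly expanding. The polynomials that approximate the polar factor optimally therefore also act as a pseudorandom generator, and \Muon{} can profit from their output.

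\section{Related Work}

\textbf{Inexact projection as a loss of accuracy.}
General convergence bounds for inexact \Muon{} deteriorate as the approximation error grows \cite{shulgin25,kim}. Polynomial design accordingly minimizes that error at a given cost \cite{amsel,grishina}. At fixed depth, a wider design interval forces a larger error \cite{topollai}. Our limit follows this trade-off by spending all additional depth on width.

\textbf{Benefits and limits of finite Newton--Schulz.}
Besides \cite{gonon}, two studies of quadratics are close to ours. Shulgin et al.\ \cite{shulgin26} identify a benefit of damping tiny singular values. Our mechanism acts on the singular values that are fully orthogonalized, and it persists at arbitrarily large depth. Jawanpuria, Garai and Mishra \cite{jawanpuria} prove linear convergence when the step size is small relative to the normalization offset, so that the method locally acts as gradient descent. Without an offset, they prove that the iterates generically have no limit. That is compatible with our results, which concern visits to small loss levels and averages of iterates.

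\textbf{Chaos as a source of randomness.}
Shumaylov et al.\ \cite{kaon} replace Newton--Schulz by a deliberately chaotic polynomial in order to generate pseudorandom singular values. Their optimizer, Kaon, matches \Muon{} experimentally, and they prove convergence for a version with truly i.i.d.\ singular values. We show that the polynomials designed for accuracy already generate such randomness, and we prove independence inside the optimizer's feedback loop. To our knowledge, no such limit theorem was known for either method. Kong and Tao \cite{kong} obtain stochastic behavior of deterministic gradient descent from a different source, namely fine oscillations of the loss.

\textbf{Tools.}
We use the coupling argument for compositions of expanding maps \cite{ott} and a version of Dolgopyat's standard pairs \cite{desimoi}. The idea that noise followed by averaging removes a rounding bias is classical in quantization, where it is called dithering \cite{gray}.

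\section{Deep Newton--Schulz at Fixed Accuracy: Deterministic Errors Become Independent Noise}\label{sec:limit}

\begin{quote}
\textbf{Q1}: \emph{What is the joint law of the projection errors along a run of \Muon{}?}
\end{quote}

\subsection{Three versions of the algorithm}

Let $L:\R^{d_1\times d_2}\to\R$ and $d=\min(d_1,d_2)$. Fix step sizes $\alpha_t>0$ and momentum parameters $\mu_t\in[0,1)$. Starting from $\widetilde M_{-1}=0$, consider
\begin{equation}\label{eq:muon}
\begin{aligned}
\widetilde M_t&=\mu_t\widetilde M_{t-1}+(1-\mu_t)\nabla L(W_t),\\
M_t&=\mu_t\widetilde M_t+(1-\mu_t)\nabla L(W_t)=\sum_{i=1}^d\sigma_{t,i}E_{t,i},\\
W_{t+1}&=W_t-\alpha_t\sum_{i=1}^d\xi_{t,i}E_{t,i}.
\end{aligned}
\end{equation}
The sum in the second line is an SVD, with $E_{t,i}=u_{t,i}v_{t,i}^\top$ and decreasing singular values. Terms with $\sigma_{t,i}=0$ are omitted from the update. The multipliers $\xi_{t,i}$ determine the method.
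\begin{itemize}[leftmargin=*]
\item \emph{Exact \Muon{}} uses $\xi_{t,i}=1$.
\item \emph{Random \Muon{}} uses i.i.d.\ multipliers, independent of $W_0$.
\item \emph{Newton--Schulz \Muon{}} uses, for fixed $\beta\ge1$ and $\eps_0\ge0$,
\[
\xi_{t,i}=p_q\Big(\frac{\sigma_{t,i}}{\beta\frob{M_t}+\eps_0}\Big).
\]
\end{itemize}
The code in \cite{gonon} has $\beta=1.02$ and $\eps_0=10^{-6}$. \textbf{We assume throughout that $\eps_0>0$ or $d\ge3$.} Some assumption is needed, since the multiplier is constant when $\eps_0=0$ and $d=1$.

We now define $p_q$. For $0<\ell<1$, take the best uniform approximation of $1$ on $[\ell,1]$ by an odd polynomial of degree at most five. Divide it by its maximum on that interval and call the result $f_\ell$. It maps $[\ell,1]$ onto an interval $[\varphi(\ell),1]$, where $\varphi$ is an increasing bijection of $(0,1)$ (Appendix~\ref{app:poly}). Given $\delta\in(0,1)$, set
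\[
\ell_0=\frac{1-\delta}{1+\delta},\qquad \varphi(\ell_k)=\ell_{k-1},\qquad
p_q=(1+\delta)\,f_{\ell_1}\circ\cdots\circ f_{\ell_q}.
\]
This is the $q$-step Polar Express polynomial \cite{amsel} for the interval $[\ell_q,1]$, without its finite-precision safeguards. Its uniform error there is $\delta$, and $\ell_q\to0$ geometrically.

\subsection{A universal limit}

Write $\nabla L(W)=\sum_i\sigma_iE_i$ for an SVD of the gradient, and put $\Gamma_{ij}=\nabla^2L(W)[E_i,E_j]$. Call $W$ \emph{nondegenerate} if
\begin{enumerate}[label=(\roman*),nosep]
\item the $\sigma_i$ are distinct and positive;
\item $\Gamma$ is invertible;
\item in the case $\eps_0=0$, the vector $\Gamma^{-1}\sigma$ has no zero entry.
\end{enumerate}
When $\eps_0>0$, such points exist near any point with a positive definite Hessian, because $\nabla L$ is a local diffeomorphism there. For $L(W)=\frac12\langle W,AW\rangle$ with $A\succ0$, we have $\Gamma=\diag(u_i^\top Au_i)$, so (i) implies both (ii) and (iii). A linear loss has no nondegenerate point.

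\begin{theorem}[Newton--Schulz error is asymptotically i.i.d.]\label{thm:main}
For every $\delta\in(0,1)$ there is a probability law $\nu_\delta$ on $[1-\delta,1+\delta]$ with the following property. Let $L$ be real-analytic with at least one nondegenerate point. Let $W_0$ have a density, and fix $T$. As $q\to\infty$, the iterates and multipliers
\[
\big((W_t)_{0\le t\le T},\ (\xi_{t,i})_{0\le t<T,\ 1\le i\le d}\big)
\]
of Newton--Schulz \Muon{} converge in law to those of random \Muon{} with multiplier law $\nu_\delta$.

The density of $\nu_\delta$ lies between two absolute positive multiples of the arcsine density $\pi^{-1}(\delta^2-(\xi-1)^2)^{-1/2}$.
\end{theorem}

From now on, random \Muon{} always uses $\nu_\delta$. The theorem justifies the independence assumed in the model of \cite{gonon}. It also identifies the error profile: the error is bounded, and its density blows up at the two extreme values.

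\begin{proof}[Proof idea]
(Full proof in Appendices~\ref{app:poly}--\ref{app:zero}.) The graph of $p_q$ crosses $[1-\delta,1+\delta]$ exactly $3^q$ times over $[\ell_q,1]$. An input that is uniform on a short interval therefore produces a nearly universal output law. That output moves the weights, and the Hessian transmits the movement to the next singular values. We show that these are again nearly uniform on small cubes, conditionally on a fine record of all earlier errors. The argument can then be repeated.

When $\eps_0=0$, the $d$ inputs have only $d-1$ degrees of freedom. The additional ingredient is that $p_q$ typically stretches different inputs by very different factors.
\end{proof}

\subsection{How deep is deep enough?}

On the isotropic quadratic, the required depth is logarithmic in both the dimension and the horizon.

\begin{proposition}[Exponentially long agreement]\label{prop:long}
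Let $L(W)=\frac12\frob{W}^2$ on $\R^{d\times d}$, and let $W_0$ have i.i.d.\ $\mathcal N(0,1/d)$ entries. Take $\eps_0>0$, no momentum, and a constant step size $\alpha$. There is $C=C(\delta,\beta,\eps_0)$ such that, whenever
\[
N\ge\max\{2,d,T,\alpha,1/\alpha\}\qquad\text{and}\qquad q\ge C\log N,
\]
Newton--Schulz \Muon{} $(W_t)$ and random \Muon{} $(\widehat W_t)$ can be coupled so that
\[
\PP\Big(\max_{t\le T}\frob{W_t-\widehat W_t}>1/N\Big)\le1/N.
\]
\end{proposition}

The proof is in Appendix~\ref{app:long}.

\section{The Polynomial Alone Restores Reachability on Least Squares}\label{sec:reach}

\begin{quote}
\textbf{Q2}: \emph{With no injected noise, does approximate projection reach loss levels that exact projection misses?}
\end{quote}

After translation, the following theorem covers every controlled-spectrum quadratic in \cite{gonon}. The singular values need not evolve separately.

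\begin{theorem}[Reachability]\label{thm:reach}
Let $L(W)=\frac12\langle W,AW\rangle$ with $A\succ0$ and $d_1\le d_2$. Let $W_0$ have a density. Use any constant step size $\alpha>0$ and no momentum.
\begin{enumerate}[label=(\alph*),nosep]
\item Exact \Muon{} satisfies $\inf_tL(W_t)>0$ almost surely.
\item For every $\eps>0$, Newton--Schulz \Muon{} satisfies $\lim_{q\to\infty}\PP(\inf_tL(W_t)<\eps)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
(Full proof in Appendix~\ref{app:reach}.) Two polar steps of sizes $\alpha+h$ and $\alpha$ decrease this loss at least as much as one polar step of size $h$. Small errors can thus imitate small step sizes. Random \Muon{} eventually draws a long sequence of such pairs, and Theorem~\ref{thm:main} transfers the conclusion.
\end{proof}

\textbf{At a fixed depth, cycles can survive.}
For $\eps_0>0$ and any large $q$, almost-sure reachability fails for some step size, already when $A=I$. To see this, choose $x_*<1/(\beta\sqrt d)$ close to a local extremum of $p_q$, on the side where $p_q'>0$. Such extrema exist by Lemma~\ref{lem:laps}. Put
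\[
s_*=\frac{\eps_0x_*}{1-\beta\sqrt d\,x_*},\qquad \alpha=\frac{2s_*}{p_q(x_*)}.
\]
Near $s_*\mathbf 1$, the singular values follow $s\mapsto\alpha p_q(x(s))-s$, where $x(s)=s/(\beta\|s\|+\eps_0)$. This map fixes $s_*\mathbf 1$ and has Jacobian $\alpha p_q'(x_*)Dx-I$ there, with $Dx\succ0$. It is a local contraction once $x_*$ is close enough to the extremum. An open set of initializations is therefore attracted to two-cycles of positive loss. In particular, the noise model cannot describe every fixed-depth run for all time.

\section{With Averaging, Approximate Projection Is Faster by a Power of $T$}\label{sec:speed}

\begin{quote}
\textbf{Q3}: \emph{Is there a speed-up from projection error that survives in high dimension?}
\end{quote}

Theorem~\ref{thm:reach} relies on rare events and gives no useful rate. Averaging exploits the errors much more efficiently.

\begin{theorem}[A dimension-free separation]\label{thm:speed}
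Let $L(W)=\frac12\frob{W}^2$ on $\R^{d\times d}$. Let $W_0$ have i.i.d.\ $\mathcal N(0,1/d)$ entries, so that $\E L(W_0)=d/2$. Use no momentum, and let $T\ge2$ be even.
\begin{enumerate}[label=(\alph*)]
\item For exact \Muon{}, every deterministic constant step size and all deterministic real weights with $\sum_tw_t=1$ give
\[
\E L\Big(\sum_{t=0}^Tw_tW_t\Big)\ge\frac{d}{24T^2}.
\]
\item Put $R=2+4\sqrt{(\log T)/d}$ and $\alpha=2R/((1-\delta)T)$. For all sufficiently large $q$, Newton--Schulz \Muon{} with step size $\alpha$ gives
\[
\E L\Big(\frac2T\sum_{t=T/2+1}^TW_t\Big)\le C_\delta\,\frac{d+\log T}{T^3},
\]
where $C_\delta$ depends only on $\delta$. If $\eps_0>0$, then $q\ge C(\delta,\beta,\eps_0)\log(dT)$ suffices.
\end{enumerate}
\end{theorem}

Part (a) includes the last iterate, tail averages, exponential moving averages and linear extrapolation. It shows that relative loss $\eps$ requires $T\ge(12\eps)^{-1/2}$. By part (b), the approximate method needs only $T=O_\delta\big((\eps^{-1}\log\eps^{-1})^{1/3}\big)$. Thus an arbitrarily small fixed error changes the exponent.

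\begin{proof}[Proof idea]
(Full proof in Appendix~\ref{app:speed}.) Both methods need $\alpha\gtrsim1/T$ to approach the minimizer in time. Exact \Muon{} then enters a two-cycle whose center is displaced by order $\alpha$, and averaging preserves this displacement. With errors, each signed singular value mixes to a symmetric law. Its average has mean square $O(\alpha^2/T)$.
\end{proof}

The theorem compares projections within constant-step \Muon{}, which is the setting of \cite{gonon}. It makes no comparison with decaying step sizes or with gradient descent, which solves this quadratic in one step.

\section{Conclusion}

At fixed accuracy, deep minimax Newton--Schulz turns \Muon{} into an optimizer with independent random singular values. This derives a noise model from the algorithm itself. It also shows that the deterministic error can restore reachability and improve a rate.

The results assume exact arithmetic, and our constants do not certify the five steps used in practice. Nor do they cover the single repeated quintic of \cite{jordan}. It remains open whether the gain from averaging extends to general Hessians and to momentum.

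\appendix

\section{Minimax Quintics Are Expanding Maps}\label{app:poly}

In the appendices, $C,c>0$ may change from line to line. They depend only on $\delta$ unless stated otherwise.

\subsection{Shape of one step}

The functions $x,x^3,x^5$ form a Chebyshev system on $[\ell,1]$. The best approximation of $1$ is therefore unique, and its error, which is smaller than $1$, alternates at four points. Its derivative has at most two positive zeros, so these points are $\ell<a<b<1$. Writing $f=f_\ell$, we get
\[
f'(x)=5\lambda(x^2-a^2)(x^2-b^2),\qquad f(\ell)=f(b)=\varphi(\ell),\qquad f(a)=f(1)=1,
\]
with $\lambda>0$ because $f(0)=0<f(\ell)$. In particular $0\le f\le1$ on $[0,1]$. The classical inequalities of Chebyshev, Markov and Bernstein give, respectively, $\lambda\le16$, $|f'|\le25$ on $[0,1]$, and $f'(0)\le5$.

The number $\varphi(\ell)$ is the largest ratio of minimum to maximum on $[\ell,1]$ among odd polynomials of degree at most five that are positive there. It is continuous in $\ell$. It is strictly increasing, since $f_\ell$ loses an alternation point when $\ell$ increases. Comparison with $x(3-x^2)/2$ gives
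\[
\ell(3-\ell^2)/2\le\varphi(\ell)\le25\ell.
\]
Hence $\varphi$ is a bijection of $(0,1)$, and $\ell_q\le(2/(3-\ell_0^2))^q$.

Introduce an angle $\theta\in[0,1]$ by
\[
X_\ell(\theta)=\frac{1+\ell}2-\frac{1-\ell}2\cos\pi\theta,\qquad
g_\ell=X_{\varphi(\ell)}^{-1}\circ f_\ell\circ X_\ell .
\]
The map $g_\ell$ has three monotone branches, each onto $[0,1]$. Derivatives at their ends are one-sided.

\begin{lemma}[Uniform expansion]\label{lem:expand}
For every $\ell$, we have $|g_\ell'|\ge10/7$. Moreover, $\log|g_\ell'|$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$.
\end{lemma}

\begin{proof}
Factor
\[
1-f=\lambda(x-a)^2(1-x)R_1(x),\qquad f-\varphi(\ell)=\lambda(x-b)^2(x-\ell)R_2(x).
\]
With $x=X_\ell(\theta)$ we have $X_\ell'=\pi\sqrt{(x-\ell)(1-x)}$, so
\begin{equation}\label{eq:gprime}
|g_\ell'(\theta)|=\frac{5(x+a)(x+b)}{\sqrt{R_1(x)R_2(x)}}.
\end{equation}
Polynomial division gives
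\[
R_j(x)=x^2+(2u+w)x+2u^2+(u+w)^2-\tfrac53(a^2+b^2),
\]
where $(u,w)=(a,1)$ for $j=1$ and $(u,w)=(b,\ell)$ for $j=2$.

The identity $\int_a^1f'=0$ says that $b$ is the mean of $x\in[a,1]$ under the weight $(x-a)(x+a)(x+b)$. Removing the increasing factor $(x+a)(x+b)$ lowers the mean, so $b\ge(a+2)/3$. Likewise $\int_\ell^bf'=0$ gives $a\ge(2\ell+b)/3$. Thus
\[
1\le\frac{3b-a}2,\qquad \ell\le\frac{3a-b}2,\qquad \frac29\le a<b\le3a.
\]
For both values of $j$, it follows that $2u+w\le\frac32(a+b)$ and
\[
R_j(0)\le\tfrac7{12}(a^2+b^2)+\tfrac32ab\le\tfrac{31}9ab.
\]
Therefore $R_j(x)\le\frac72(x+a)(x+b)$ for $x\ge0$, which proves the expansion bound.

Evaluating the factorizations at zero gives $R_1(0)=1/(\lambda a^2)$ and $R_2(0)=\varphi(\ell)/(\lambda\ell b^2)$. Both are at least $1/16$, and the $R_j$ increase on $[0,1]$. Every factor in \eqref{eq:gprime} thus has a uniformly bounded logarithmic derivative.
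\end{proof}

\subsection{Many steps}

Write $G_n=g_{\ell_1}\circ\cdots\circ g_{\ell_n}$ and $K_0=7C_0$. Let $\mathcal C$ be the set of probability densities on $[0,1]$ whose logarithm is $K_0$-Lipschitz. Their values lie in $[e^{-K_0},e^{K_0}]$.

\begin{lemma}[Loss of memory]\label{lem:memory}
There are $\rho_*\in\mathcal C$ and an absolute $\kappa>0$ such that the image of any $\rho\in\mathcal C$ under $G_n$ is within $(1-\kappa)^n$ of $\rho_*$ in total variation.
\end{lemma}

\begin{proof}
One map sends $\rho$ to $\widetilde\rho=\sum_h(\rho\circ h)|h'|$, where $h$ ranges over its three inverse branches. By Lemma~\ref{lem:expand}, $\log\widetilde\rho$ has Lipschitz constant at most $0.7(K_0+C_0)=0.8K_0$. Put $\kappa=e^{-K_0}/5$. Then $\widetilde\rho-\kappa\ge0.8\widetilde\rho$, so $(\widetilde\rho-\kappa)/(1-\kappa)\in\mathcal C$.

At each step we can therefore remove a common fraction $\kappa$ from the images of two densities and continue within $\mathcal C$. After $n$ steps their distance is at most $(1-\kappa)^n$. Since each map preserves $\mathcal C$, the images of the uniform density under $G_n$ form a Cauchy sequence. Its limit $\rho_*$ has the stated property.
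\end{proof}

We will use \emph{squared} normalized singular values as inputs. For $y\in[\ell_q^2,1]$, set
\[
\Theta_q(y)=G_q\big(X_{\ell_q}^{-1}(\sqrt y)\big),\qquad \chi(\theta)=1-\delta\cos\pi\theta,
\qquad\text{so that}\quad p_q(\sqrt y)=\chi(\Theta_q(y)).
\]
Define $\nu_\delta$ as the image of $\rho_*$ under $\chi$. The arcsine comparison in Theorem~\ref{thm:main} follows from $\rho_*\in\mathcal C$.

A \emph{lap} is one of the $3^q$ intervals $J$ that $\Theta_q$ maps monotonically onto $[0,1]$. Let $h_J:[0,1]\to J$ be the inverse map.

\begin{lemma}[Laps]\label{lem:laps}
There is a sequence $e_q=Ce^{-cq}$ such that the following hold for $r\ge e_q$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every lap satisfies $|h_J'|\le e_q$.
\item If $J\subset[r,1-r]$, then $|h_J'|/|J|\in\mathcal C$.
\item If $Y$ is uniform on an interval of length $r$ in $[r,1-r]$, then the law of $\Theta_q(Y)$ is within $e_q/r$ of $\rho_*$ in total variation.
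\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule, an inverse branch $H$ of any $n$ consecutive angle maps satisfies
\begin{equation}\label{eq:distortion}
|H'|\le0.7^n,\qquad |(\log|H'|)'|\le C_0\sum_{j\ge1}0.7^j=K_0/3.
\end{equation}
We have $h_J=X_{\ell_q}^2\circ H$ with $n=q$, where the square is pointwise. This gives (a).

Choose $e_q\ge2\ell_q$. Where $X_{\ell_q}^2\in[r,1-r]$, both $X_{\ell_q}$ and $X_{\ell_q}'$ are at least $r$. The logarithmic derivative of $(X_{\ell_q}^2\circ H)'$ is then at most $K_0/3+C\,0.7^n/r$ in absolute value. For a suitable $e_q$, this is at most $K_0$ whenever $n\ge\lfloor q/2\rfloor$. This gives (b).

For (c), partition the interval into the laps of the first $n=\lfloor q/2\rfloor$ maps applied. The incomplete laps have probability at most $C\,0.7^n/r$. Conditionally on a complete lap, the angle after these maps has a density in $\mathcal C$. Apply Lemma~\ref{lem:memory} to the remaining maps, and enlarge $e_q$ if necessary.
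\end{proof}

\section{Nondegeneracy Along a Trajectory}\label{app:nondeg}

\begin{lemma}\label{lem:ae}
If a real-analytic loss has one nondegenerate point, then almost every point is nondegenerate.
\end{lemma}

\begin{proof}
Let $G=\nabla L(W)$ and $K_j=G(G^\top G)^{j-1}=\sum_iV_{ij}E_i$, where $V_{ij}=\sigma_i^{2j-1}$ and $1\le j\le d$. The matrix
\[
H=\big(\nabla^2L(W)[K_j,K_k]\big)_{j,k}=V^\top\Gamma V
\]
is analytic in $W$. By the Vandermonde formula, conditions (i) and (ii) hold exactly when $\det H\ne0$. Put $b_j=\langle G,K_j\rangle$. Where $\det H\ne0$,
\[
\sum_j(\adj(H)b)_jK_j=\det H\sum_i(\Gamma^{-1}\sigma)_iE_i.
\]
The left side is analytic, and (iii) says that it has rank $d$. The degenerate points therefore lie in the zero set of a nonzero analytic function.
\end{proof}

Along \eqref{eq:muon}, define $(\Gamma_t)_{ij}=\nabla^2L(W_{t+1})[E_{t+1,i},E_{t,j}]$. Singular values and their matrices $E_i$ are smooth as long as the singular values are distinct and positive. In that case
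\begin{equation}\label{eq:transmit}
\frac{\partial\sigma_{t+1}}{\partial\xi_t}=-\alpha_t(1-\mu_{t+1}^2)\Gamma_t .
\end{equation}

\begin{lemma}\label{lem:path}
Fix a nondegenerate $W_0$ and an array $\omega\in(0,\infty)^{T\times d}$. For all but countably many $\tau>0$, the trajectory with multipliers $\xi=\tau\omega$ has the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Each of $M_0,\dots,M_T$ has distinct positive singular values.
\item Each of $\Gamma_0,\dots,\Gamma_{T-1}$ is invertible.
\item If $\eps_0=0$, none of the vectors $\Gamma_t^{-1}\sigma_{t+1}$ has a zero entry.
\end{enumerate}
Under the assumptions of Theorem~\ref{thm:main}, random \Muon{} has these properties almost surely.
\end{lemma}

\begin{proof}
A real-analytic matrix function on a compact interval has a real-analytic SVD, if singular values may be signed and unordered \cite{bunse}. Work on $\tau\in[0,n]$. Given an analytic curve $M_t(\tau)$, choose such an SVD and consider its $2^dd!$ signed relabelings. Through \eqref{eq:muon}, each defines an analytic curve $W_{t+1}(\tau)$. Induction produces finitely many analytic branches up to time $T$.

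At $\tau=0$, every branch has $W_t=W_0$ and $M_t=c_t\nabla L(W_0)$ with $c_t>0$. Hence, for some signed permutation matrices $S_t$,
\[
\sigma_t(0)=c_tS_t\sigma,\qquad \Gamma_t(0)=S_{t+1}\Gamma S_t^\top,\qquad
\Gamma_t(0)^{-1}\sigma_{t+1}(0)=c_{t+1}S_t\Gamma^{-1}\sigma .
\]
Thus the analytic functions $\sigma_{t,i}$, $\sigma_{t,i}^2-\sigma_{t,j}^2$ for $i\ne j$, and $\det\Gamma_t$ are nonzero at $0$. So are the entries of $\adj(\Gamma_t)\sigma_{t+1}$ when $\eps_0=0$. Over all branches, they have finitely many zeros in $[0,n]$.

At any other $\tau$, the true trajectory agrees with one branch: at each step, select the relabeling that makes the singular values positive and decreasing at that $\tau$. Letting $n\to\infty$ proves the first claim. By polar coordinates, the bad multiplier arrays form a null set. The last claim follows from Lemma~\ref{lem:ae} and the fact that $\nu_\delta$ has a density.
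\end{proof}

\section{Proof of Theorem~\ref{thm:main} with a Normalization Offset}\label{app:offset}

Assume $\eps_0>0$. The state at time $t$ is $z=(W_t,\widetilde M_{t-1})$. Let $y(z)$ be the vector of squared normalized singular values of $M_t$. Let $F(z,\theta)$ be the next state when the multipliers are $\chi(\theta_i)$, and put $y^+=y\circ F$. We suppress the dependence of these maps on $t$.

Both methods follow $z_{t+1}=F(z_t,\theta_t)$. Newton--Schulz \Muon{} uses $\theta_t=\Theta_q(y(z_t))$, coordinate by coordinate, whenever this is defined. Random \Muon{} uses independent angles with law $\Pi=\rho_*^{\otimes d}$.

\paragraph{Step 1: a class of conditional laws.}
Fix $\Lambda\ge2$. Call $(z,\theta)$ \emph{regular} if $F$ and $y^+$ are $C^2$ near this point and if, at the point, their first and second derivatives have norm at most $\Lambda$ and
\[
y^+\in[1/\Lambda,1-1/\Lambda]^d,\qquad \|(\partial_\theta y^+)^{-1}\|\le\Lambda .
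\]
Take $\eta$ with $1/\eta$ an integer and with $\Delta:=\Lambda^2d^{3/2}\eta$ below a small absolute constant. Assume $e_q\le\eta^3$.

Divide angle space into \emph{boxes} of side $\eta$, and divide $y$-space into \emph{cubes} of side $\eta^2$. A \emph{patch} is the law of $\gamma(Y)$, where $Y$ is uniform on a cube $Q\subset[1/\Lambda,1-1/\Lambda]^d$ and $\gamma$ is a $C^1$ map into state space satisfying
\[
y\circ\gamma=\mathrm{id},\qquad \|D\gamma\|\le4\Lambda^2 .
\]
We also call $\gamma(Q)$ the patch. Its diameter is at most $\eta$.

\paragraph{Step 2: one update turns a patch into patches.}

\begin{lemma}\label{lem:step}
Let $z$ be distributed as a patch, and put $\theta=\Theta_q(y(z))$. Call a box $B$ good if all points of $\gamma(Q)\times B$ are regular. For each good $B$, there are a number $0\le w_B\le\Pi(B)$ and a mixture $m_B$ of patches contained in $F(\gamma(Q)\times B)$ such that
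\[
\PP\big(\theta\in B,\ F(z,\theta)\in\cdot\,\big)\ge w_Bm_B,\qquad
\sum_{B\ \mathrm{good}}(\Pi(B)-w_B)\le C\Delta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:laps}(c), the law of $\theta$ is within $d\eta$ of $\Pi$. Call a product of laps contained in $Q$ a \emph{cell}. The cells carry all but $2de_q/\eta^2\le2d\eta$ of the probability.

Fix a cell and a good box $B$. On the cell, $\theta$ has density proportional to $\prod_i|h_{J_i}'(\theta_i)|$. Its logarithm varies by at most $K_0d\eta$ over $B$. The state is
\[
Z(\theta)=\gamma\big(h_{J_1}(\theta_1),\dots,h_{J_d}(\theta_d)\big),\qquad \|DZ\|\le4\Lambda^2e_q\le\eta .
\]
Put $\Phi(\theta)=F(Z(\theta),\theta)$ and $\Psi=y\circ\Phi$. Let $S$ be the value of $\partial_\theta y^+$ at $(Z(\theta^\circ),\theta^\circ)$, where $\theta^\circ$ is the center of $B$. Regularity gives, throughout $B$,
\[
\|D\Phi\|\le2\Lambda,\qquad \|D\Psi-S\|\le3\Lambda\sqrt d\,\eta,\qquad
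\|S^{-1}D\Psi-I\|\le3\Delta/d\le\tfrac12 .
\]
Since $B$ is convex, $\|\Psi(\theta)-\Psi(\theta')\|\ge\|\theta-\theta'\|/(2\Lambda)$. Thus $\Psi$ is a diffeomorphism onto its image. Also, $\log|\det D\Psi|$ varies by at most $C\Delta$. The density of $\Psi(\theta)$ on $\Psi(B)$ is therefore constant up to a factor $1+C\Delta$.

Discard the cubes not contained in $\Psi(B)$. If $\Psi(\theta)$ lies in such a cube, that cube meets $\Psi(\partial B)$. Then $\theta$ is within $2\Lambda\sqrt d\,\eta^2$ of $\partial B$. The discarded fraction of the mass is at most $C\Lambda d^{3/2}\eta$. On every remaining cube, lower the density to its minimum, which loses another fraction $C\Delta$ at most.

What remains is a weighted sum of patches with maps $\Phi\circ\Psi^{-1}$, whose derivatives have norm at most $4\Lambda^2$. Sum over cells, and reduce the mass assigned to $B$ to $\Pi(B)$ if it is larger. The stated deficit is the sum of the errors above.
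\end{proof}

\paragraph{Step 3: iteration.}
A path is specified by $(z_0,\theta_0,\dots,\theta_{T-1})$. Call it \emph{safe} if all pairs $(z_t,\theta_t)$, $t<T$, remain regular whenever $z_0$ and each individual angle are changed by at most $\eta$.

\begin{lemma}\label{lem:couple}
Suppose the initial law is within $\zeta$ in total variation of a mixture of patches. The two methods can be coupled so that their initial states, and all their angles before time $T$, differ by at most $\eta$, except with probability
\[
3\zeta+\PP(\text{the random path is unsafe})+CT\Delta .
\]
\end{lemma}

\begin{proof}
First start from one patch. Call a word $\mathbf B=(B_0,\dots,B_{t-1})$ of boxes good if every path starting in the patch with $\theta_s\in B_s$ consists of regular pairs. We claim that, for each good word,
\[
\PP(\theta_s\in B_s\text{ for }s<t,\ z_t\in\cdot\,)\ge w_{\mathbf B}m_{\mathbf B},
\]
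where $m_{\mathbf B}$ is a mixture of patches reachable along that word, and
\[
w_{\mathbf B}\le\Pi^{\otimes t}(\mathbf B),\qquad
\sum_{\mathbf B\ \mathrm{good}}\big(\Pi^{\otimes t}(\mathbf B)-w_{\mathbf B}\big)\le Ct\Delta .
\]
Indeed, if $(\mathbf B,B)$ is good, then $B$ is good for every patch in $m_{\mathbf B}$. Applying Lemma~\ref{lem:step} to those patches adds at most $C\Delta$ to the total deficit. This proves the claim by induction.

The word of a safe path is good. Hence the laws of the two words of length $T$ are within $\PP(\text{unsafe})+CT\Delta$ in total variation. Couple the words optimally, and draw the initial state of random \Muon{} independently from the same patch.

For a mixture, do this conditionally on the patch. The random angles have the same law for every patch, so they remain independent of their initial state. Passing to the true initial law costs $\zeta$ for each method and $\zeta$ in the probability of being unsafe.
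\end{proof}

\paragraph{Step 4: the limit.}
The normalization $\sigma\mapsto x=\sigma/(\beta\|\sigma\|+\eps_0)$ has the smooth inverse
\begin{equation}\label{eq:inverse}
\sigma=\frac{\eps_0x}{1-\beta\|x\|}
\end{equation}
on the image of the positive orthant. Moreover, $\chi'>0$ on $(0,1)$. By \eqref{eq:transmit} and Lemma~\ref{lem:path}, almost every random path has a neighborhood on which all pairs are regular for some finite $\Lambda$. Therefore
\[
\lim_{\Lambda\to\infty}\limsup_{\eta\to0}\PP(\text{unsafe})=0 .
\]

At a nondegenerate point, $W_0\mapsto y$ is a submersion, because the derivative of $\sigma$ in the directions $E_j$ is $\Gamma$. We can thus complete $y$ to local coordinates $(y,w)$. All but an arbitrarily small part of the initial mass lies in finitely many disjoint compact subsets of such charts. In each chart, average the corresponding density over the cubes in $y$, keeping $w$ fixed. As $\eta\to0$, this changes the density by $o(1)$ in $L^1$. For large $\Lambda$, the result is a weighted mixture of patches. Hence $\zeta$ also tends to zero in the same iterated limit.

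Choose $\Lambda$ large, then $\eta$ small, then $q$ large. Lemma~\ref{lem:couple} gives convergence in law of $(W_0,\xi)$. By Lemma~\ref{lem:path}, the trajectory is a continuous function of $(W_0,\xi)$ almost everywhere for the limit law. The continuous mapping theorem completes the proof. \qed

\section{Proof of Theorem~\ref{thm:main} without an Offset}\label{app:zero}

Let $\eps_0=0$ and $d\ge3$. Now $y$ lies in the hyperplane $\sum_iy_i=\beta^{-2}$, which we parametrize by its first $d-1$ coordinates. Define cubes and patches in these coordinates, still requiring all $d$ entries of $y$ to lie in $[1/\Lambda,1-1/\Lambda]$.

Write $\theta_{-i}$ for $\theta$ with coordinate $i$ removed. In the definition of regularity, replace the inverse bound by
\[
\|(\partial_{\theta_{-i}}y^+)^{-1}\|\le\Lambda\qquad\text{for every }i.
\]
The derivative of $\sigma\mapsto y$ has kernel $\R\sigma$. By \eqref{eq:transmit}, the $i$th matrix above is therefore invertible when $(\Gamma_t^{-1}\sigma_{t+1})_i\ne0$ and the angles lie in $(0,1)$. Lemma~\ref{lem:path} gives this almost surely. Steps 3 and 4 of Appendix~\ref{app:offset} then apply, provided we prove Lemma~\ref{lem:step} for fixed $d,\Lambda,\eta$ and all sufficiently large $q$.

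There are finitely many cubes. Fix one, $Q$, and let $Y$ be uniform on it. Any $d-1$ coordinates of $Y$ have a bounded joint density. Since $d\ge3$, so do any two.

\paragraph{Step 1: lap lengths do not concentrate on one scale.}
Let $J(y)$ be the lap containing a scalar $y$. We claim that, for every fixed $D$,
\begin{equation}\label{eq:spread}
\sup_{s\in\R}\ \big|\{y\in[1/\Lambda,1-1/\Lambda]:\ |\log|J(y)|-s|\le D\}\big|\longrightarrow0
\qquad(q\to\infty).
\end{equation}

Split the sequence of branches defining a lap into its first $m$ symbols $u$ and its remaining symbols $v$. Let $I_u$ and $I_v'$ be the corresponding monotonicity intervals of the two compositions of angle maps. By \eqref{eq:distortion}, for large $q$ the relevant laps satisfy $|J|\asymp_\Lambda|I_u||I_v'|$, with constants independent of $m$. Since $\sum_v|I_v'|=1$, the left side of \eqref{eq:spread} is at most
\begin{equation}\label{eq:window}
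C_\Lambda\sup_s\sum_{u:\ |\log|I_u|-s|\le D+C_\Lambda}|I_u| .
\end{equation}

As $\ell\to0$, the polynomial $f_\ell$ has a unique limit $f_0$. Indeed, every subsequential limit satisfies $f_0(b)=0$, which gives $b^2=5a^2$. The conditions $b\le1$ and $f_0(a)=f_0(1)=1$ then determine both $a$ and $\lambda$. Formula \eqref{eq:gprime} and Lemma~\ref{lem:expand} pass to the limiting angle map $g_0$. For fixed $m$, the intervals $I_u$ converge as $q\to\infty$ to those of the $m$th iterate of $g_0$.

The map $g_0$ is coded by the full shift on three symbols, on which $\log|g_0'|$ is H\"older. By \eqref{eq:distortion}, $-\log|I_u|$ differs from the corresponding Birkhoff sum of $\log|g_0'|$ by a bounded amount. The lengths $|I_u|$ are thus comparable to the cylinder probabilities of the Gibbs measure for $-\log|g_0'|$.

We use the following form of the central limit theorem \cite[Chapter~4]{parry}. Under the Gibbs measure of a H\"older potential on a full shift, the centered Birkhoff sums of a H\"older function, divided by $\sqrt m$, converge to a Gaussian law. Its variance is positive unless the function is a constant plus a continuous coboundary.

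In that exceptional case, all $3^m$ intervals would have length $\asymp3^{-m}$. But $g_0(0)=0$ and $g_0'(0)=\sqrt{f_0'(0)}\le\sqrt5$, so the leftmost interval has length at least $c\,5^{-m/2}$. The variance is therefore positive, and the probability of a window of fixed width tends to zero uniformly in its position. Letting $q\to\infty$ and then $m\to\infty$ in \eqref{eq:window} proves \eqref{eq:spread}.

\paragraph{Step 2: cells on which one angle barely moves.}
Fix $K>1$. Choose an index $i$ and laps $(J_j)_{j\ne i}$. Consider the part of the hyperplane on which $y_j\in J_j$ for all $j\ne i$. Call it a \emph{cell} if it lies in $Q$ and if $y_i$ stays in a single lap $J_i$ with
\[
|J_i|\ge K\max_{j\ne i}|J_j| .
\]
Different cells are disjoint up to null sets, since the longest lap identifies $i$.

The cells carry probability tending to one. To see this, take $K'\ge K$. By \eqref{eq:spread} and the bounded pair densities, with probability tending to one the longest lap of $Y$, say $J_i$, exceeds all the others by a factor $K'$. As the other coordinates range over their laps, $y_i$ then moves by at most $d|J_i|/K'$. So $Y$ lies in a cell unless $Y_i$ is that close to an end of its lap, or $Y$ is within $O(e_q)$ of $\partial Q$. These events have probability $O(1/K')+o(1)$, with constants depending on $d$ and $\eta$. Let $K'\to\infty$.

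On a cell, $Y_{-i}$ is uniform on a product of laps. By Lemma~\ref{lem:laps}(b), the angles $\theta_{-i}$ are independent with densities in $\mathcal C$. The remaining angle is
\[
\theta_i=h_{J_i}^{-1}\Big(\beta^{-2}-\sum_{j\ne i}h_{J_j}(\theta_j)\Big).
\]
Since $|h_J'|\asymp|J|$, its partial derivatives are at most $C/K$ in absolute value.

\paragraph{Step 3: all $d$ angles become independent.}
Any $d-1$ angles converge in law to $\rho_*^{\otimes(d-1)}$. This follows from Lemma~\ref{lem:laps}(c) by approximating their input density with step functions. To prove convergence of $\theta$ to $\Pi$, it remains to show that
\[
\E\prod_{j=1}^d\psi_j(\theta_j)\longrightarrow0
\]
for Lipschitz functions with $|\psi_j|\le1$ and $\int\psi_j\rho_*=0$.

Fix $n$ and apply Step 2 to the angles just before the last $n$ maps. This is allowed because removing those maps amounts to replacing $\ell_0$ by $\ell_n$. On each resulting cell, one factor $\psi_i(\theta_i)$ is constant up to $O_n(1/K)$. The other angles are independent, and each is within $(1-\kappa)^n$ of $\rho_*$ by Lemma~\ref{lem:memory}. The limit superior of the absolute expectation is thus at most $2(1-\kappa)^n+O_n(1/K)$. Let $K\to\infty$ and then $n\to\infty$.

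\paragraph{Step 4: patches.}
By Step 3, for large $q$ the box containing $\theta$ has law within $\eta$ of its law under $\Pi$. Choose $K$ so that $\|\nabla\theta_i\|\le\eta^2/d$ on each cell. Then $\theta_i$ varies by at most $\eta^2$ there. Discard the cells on which its range meets $\eta\mathbb Z$. By Step 3, their total probability is at most $Cd\eta$ for large $q$.

On a remaining cell, the event $\theta\in B$ is either empty or parametrized by the $(d-1)$-dimensional box $B_{-i}$. As a function of $\theta_{-i}$, the pair $(z,\theta_i)$ has derivative at most $\eta$ for large $q$. The density of $\theta_{-i}$ has the same product form as before. The calculation in Lemma~\ref{lem:step} therefore applies with $\theta_{-i}$ in place of $\theta$ and $(z,\theta_i)$ in place of $Z$. This proves that lemma, and hence the theorem. \qed

\section{Proof of Proposition~\ref{prop:long}}\label{app:long}

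Here constants may also depend on $\beta$ and $\eps_0$. Write $W_0=U\diag(s_0)V^\top$, with independent Haar matrices $U,V$ and with the singular values in random order. Both methods preserve $U$ and $V$, which we take to be the same in the two runs. We apply Lemma~\ref{lem:couple} to the state $s\in\R^d$, with
\begin{equation}\label{eq:scalar}
F(s,\theta)_i=s_i-\alpha\chi(\theta_i)\sign(s_i),\qquad
y_i(s)=\frac{s_i^2}{(\beta\|s\|+\eps_0)^2}.
\end{equation}
That lemma uses only the stated bounds on $F$ and $y^+$. Labeling the random multipliers by coordinate instead of by rank leaves them i.i.d.

\paragraph{Step 1: the initial law.}
The density of $s_0$ on the positive orthant is proportional to
\[
e^{-d\|s\|^2/2}\prod_{i<j}|s_i^2-s_j^2| .
\]
Given the other coordinates, the density of one coordinate is proportional to $|g|$, where $g(s)$ is $e^{-ds^2/2}$ times an even polynomial of degree less than $2d$. Thus $g$ is in the span of $2d$ rescaled orthonormal Hermite functions, each bounded by $d^{1/4}$. Cauchy--Schwarz gives
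\[
\|g\|_\infty^2\le2d^{3/2}\|g\|_2^2\le2d^{3/2}\|g\|_\infty\|g\|_1 .
\]
The conditional density is therefore at most $4d^{3/2}$.

Put $u=N^{-C_1}$ for a large constant $C_1$. Except with probability $Cd^{7/2}u$, all coordinates of $s_0$ and all gaps between them are at least $u$, and $\|s_0\|\le1/u$. Consider the larger region where these bounds are relaxed by a factor $2$. By \eqref{eq:inverse}, the map $s\mapsto y$ and its inverse have first and second derivatives at most $u^{-C}$ there, and $y\in[u^C,1-u^C]^d$. The density of $y$ also has logarithmic gradient at most $u^{-C}$.

Take $\Lambda=N^{C_2}$ and $1/\eta=\lceil N^{C_3}\rceil$, with $C_2$ and then $C_3$ sufficiently large. Every cube meeting the image of the smaller region lies in the image of the larger one. On it, the density is constant up to a factor $1+u^{-C}\eta^2$. Hence we may take $\zeta\le1/(10N)$.

\paragraph{Step 2: safe paths.}
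The law $\nu_\delta$ gives mass at most $C\sqrt r$ to an interval of length $r$. Except with probability
\[
Cd^{7/2}u+CdT\big(\sqrt{u/\alpha}+u\big)\le\frac1{10N},
\]
the random path therefore satisfies $\|s_0\|\le1/u$, $|s_{t,i}|\ge u$ for $t\le T$, and $\theta_{t,i}\in[u,1-u]$ for $t<T$. It also satisfies $\|s_t\|\le\|s_0\|+2\alpha\sqrt d$.

Change its initial state and angles by at most $\eta$. By induction, no sign changes, and each $s_{t,i}$ moves by at most $(1+\pi\alpha T)\eta\le u/2$. Equations \eqref{eq:inverse} and \eqref{eq:scalar} show that all regularity bounds hold with $\Lambda=u^{-C}$. Such a path is therefore safe.

Lemma~\ref{lem:couple} now gives a coupling in which, with probability at least $1-1/N$, the trajectories differ by at most $\sqrt d(1+\pi\alpha T)\eta\le1/N$. Its requirement $e_q\le\eta^3$ holds for $q\ge C\log N$. \qed

\section{Proof of Theorem~\ref{thm:reach}}\label{app:reach}

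\paragraph{Exact projection.}
The trajectory from $cW_0$ is $c$ times the trajectory from $W_0$ with all multipliers equal to $1/c$. By Lemma~\ref{lem:path}, on almost every ray only countably many initializations ever produce a rank-deficient gradient. Thus almost surely all gradients have full row rank.

Write $AW_t=H_tP_t$, where $H_t\succ0$ and $P_tP_t^\top=I$. Then
\[
AW_{t+1}=(H_t-\alpha A)P_t .
\]
If $L(W_t)$ is below a fixed positive threshold, then $H_t\prec\alpha A$. In that case $P_{t+1}=-P_t$ and $W_{t+2}=W_t$. So either the loss never falls below this threshold, or the trajectory takes finitely many values, all nonzero. This proves (a).

\paragraph{Approximate projection.}
Write $G=AW$, so that $\|G\|_*\ge\sqrt{2\lambda_{\min}(A)L(W)}$. Every step of random \Muon{} satisfies
\[
L(W^+)\le L(W)-\alpha(1-\delta)\|G\|_*+2\alpha^2\tr A .
\]
Given $W_0$, all its trajectories therefore stay in one bounded sublevel set.

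Fix $\eps>0$, and put $g=\sqrt{2\lambda_{\min}(A)\eps}$ and $h=\min\{g/\tr A,\ \alpha\delta/2\}$. For every $P$ with $PP^\top=I$ and every $s\ge0$,
\[
L(W-sP)=L(W)-s\langle G,P\rangle+\tfrac12s^2\tr A .
\]
The last term does not depend on $P$, so the polar factor of $G$ minimizes this expression.

Suppose $L(W)\ge\eps$. Suppose also that the next two vectors of multipliers have all their entries within $r$ of $1+h/\alpha$ and of $1$, respectively. Let $W',W''$ be the next two iterates, and let $P,P'$ be the polar factors of $AW,AW'$. Using $-P$ as a competitor to $P'$ gives
\begin{align*}
L(W'')&=L(W'-\alpha P')+O(r)\le L(W'+\alpha P)+O(r)\\
&=L(W-hP)+O(r)\le L(W)-hg/2+O(r).
\end{align*}
The error terms are uniform on the sublevel set. For small $r$, each such pair thus lowers the loss by at least $hg/4$. It has a fixed positive probability, because the density of $\nu_\delta$ is bounded below.

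A sufficiently long block of these pairs forces a visit to $\{L<\eps\}$. Disjoint blocks of multipliers are independent, so random \Muon{} makes such a visit almost surely. Finally, $\{\min_{t\le T}L(W_t)<\eps\}$ is an open set of trajectories. Apply Theorem~\ref{thm:main} and the portmanteau theorem, and then let $T\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:speed}}\label{app:speed}

\subsection{Exact projection}

We first bound the mean density of singular values uniformly in $d$. The proof adapts Kane's rotation argument \cite{kane}.

\begin{lemma}\label{lem:density}
For a Borel set $I\subset[0,\infty)$, let $N_I$ count the singular values of $W_0$ in $I$. Then $\E N_I\le d|I|$.
\end{lemma}

\begin{proof}
Replace the first column $w$ of $W_0$ by $w(\phi)=w\cos\phi+w'\sin\phi$, where $w'$ is an independent copy. The resulting matrix $W(\phi)$ has the law of $W_0$ and is independent of $\dot w(\phi)$.

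By the matrix determinant lemma, $\det(W(\phi)W(\phi)^\top-s^2\mathrm{Id})$ is a trigonometric polynomial of degree at most two in $\phi$. For all but finitely many $s$, it has at most four zeros in $[0,2\pi)$. The singular values are Lipschitz in $\phi$, and almost surely they are simple for almost every $\phi$. The area formula therefore gives
\[
\int_0^{2\pi}\sum_i\mathbf 1_I(\sigma_i(\phi))\,|\dot\sigma_i(\phi)|\,d\phi\le4|I| .
\]
Here $\dot\sigma_i=(u_i^\top\dot w)(v_i)_1$. Given $W(\phi)$, the first factor has absolute mean $\sqrt{2/(\pi d)}$. Given the singular values, $v_i$ is uniform on the sphere up to sign. Writing a standard Gaussian vector as its norm times its direction gives $\E|(v_i)_1|\ge\sqrt{2/(\pi d)}$. The expectation of the left side is thus at least $(4/d)\,\E N_I$.
\end{proof}

Each signed singular value of exact \Muon{} follows $s_{t+1}=s_t-\alpha\sign(s_t)$. Its first $T$ signs are constant as $s_0$ ranges over any one of the $T$ intervals
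\[
(0,\alpha),\ \dots,\ ((T-2)\alpha,(T-1)\alpha),\ ((T-1)\alpha,\infty).
\]
Since the weights sum to one, $\sum_tw_ts_t=s_0-a$, where $a$ belongs to a deterministic set $\mathcal A$ of at most $T$ numbers. By Lemma~\ref{lem:density}, the expected number of initial singular values farther than $r$ from $\mathcal A$ is at least $d(1-2rT)$. Consequently
\[
\E L\Big(\sum_tw_tW_t\Big)\ge d\int_0^{1/(2T)}r(1-2rT)\,dr=\frac d{24T^2}.
\]

\subsection{Approximate projection}

\paragraph{Step 1: the scalar random chain mixes.}
In units of $\alpha$, a coordinate of random \Muon{} follows $s^+=s-\xi\sign(s)$ with $\xi\sim\nu_\delta$. The set $\mathcal S=\{0<|s|\le1+\delta\}$ is almost surely invariant.

From any point of $\mathcal S$, one step lands in $(-1,1)$ with probability at least $c$. It suffices to take $\xi\le1$ when $|s|<1$, and $\xi\ge1$ otherwise.

If $0<s<1$ and $\xi_1\in[1,1+\delta/2]$, two steps lead to $s-\xi_1+\xi_2$. The two-step kernel therefore dominates $c$ times Lebesgue measure on $[s-\delta/2,s+\delta/2]$. The same holds for $-1<s<0$ by symmetry. Chaining these bounds inside $(-1,1)$ gives an integer $n=n(\delta)$ such that, from every point of $\mathcal S$, the $n$-step kernel dominates a fixed positive multiple of Lebesgue measure on $(-1,1)$.

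This is Doeblin's condition. The laws at time $t$ from any two starting points in $\mathcal S$ are thus within $Ce^{-ct}$ in total variation. Comparing the starting points $s$ and $-s$ gives $|\E[s_t\mid s_0=s]|\le Ce^{-ct}$. By the Markov property, a chain started in $\mathcal S$ satisfies
\begin{equation}\label{eq:average}
|\E s_ts_{t'}|\le Ce^{-c|t-t'|},\qquad
\E\Big(\frac1m\sum_{t=1}^ms_t\Big)^2\le\frac Cm .
\end{equation}

\paragraph{Step 2: the average of random \Muon{}.}
Return to the original units, and write $\overline W$ for the tail average. A coordinate with $|s|>(1+\delta)\alpha$ decreases in magnitude by at least $(1-\delta)\alpha$. If $\|W_0\|_{\mathrm{op}}\le R$, all coordinates therefore lie in $\alpha\mathcal S$ by time $T/2$. By \eqref{eq:average}, this event contributes at most
\[
\frac{Cd\alpha^2}T\le\frac{C(d+\log T)}{T^3}
\]
to $\E L(\overline W)$. The Gaussian bound $\PP(\|W_0\|_{\mathrm{op}}>2+r)\le e^{-dr^2/2}$ \cite{davidson} shows that the complementary event has probability at most $T^{-8}$.

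For both random and Newton--Schulz \Muon{}, all multipliers lie in $[0,2]$. Hence $|s_{t,i}|\le\max(s_{0,i},2\alpha)$ and
\begin{equation}\label{eq:envelope}
L(\overline W)\le L(W_0)+2d\alpha^2 .
\end{equation}
Since $\alpha\le C$, the right side has $L^2$ norm at most $Cd$. By Cauchy--Schwarz, any event of probability at most $T^{-6}$ contributes at most $Cd/T^3$. This proves the desired bound for random \Muon{}.

\paragraph{Step 3: transfer to the polynomial.}
Inequality \eqref{eq:envelope} gives uniform integrability in $q$. By Theorem~\ref{thm:main}, the expected loss of the Newton--Schulz average converges to that of the random average. After enlarging $C_\delta$, this proves (b) for all sufficiently large $q$.

If $\eps_0>0$, apply Proposition~\ref{prop:long} with $N=C(dT)^6$. When the coupling succeeds, the loss of the Newton--Schulz average is at most twice that of the random average, plus $N^{-2}$. By \eqref{eq:envelope}, failure of the coupling contributes at most $Cd/T^3$. Thus $q\ge C(\delta,\beta,\eps_0)\log(dT)$ suffices. \qed

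\end{document}
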